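# Inefficient Second-Order Points in Exact Affine Formulations of Standard Quadratic Optimization Problems: Tight Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quartic formulation of Bomze and Palagi has the same second-order points as the standard quadratic optimization problem (StQP), including the inefficient ones. We determine how many variables are needed to remove such points. We allow any smooth nonlinear program that has the optimal value of the StQP, an objective affine in the data, and regular constraints independent of the data. For formulations that are exact for all symmetric matrices, the answer on random graphs is $n^{\Theta(\log n)}$. With at most $n^{c(\delta)\log n}$ variables, almost all cliques of size $(1+\delta)\log_2 n$, for fixed $0<\delta<1$, remain second-order points, even if a clique of size about $n^{1-\delta}$ is planted. For matrices with entries in $[0,1]$ and fixed $0<\varepsilon<1$, we show that $\Theta(n^{\lceil 1/\varepsilon\rceil})$ variables are necessary and sufficient to make all second-order points $\varepsilon$-optimal. This follows from a locality theorem: on a fixed instance hidden at random, $o(n^{t+1})$ variables cannot remove a solution that is stable under exchanges of $t$ indices. The lower bounds need no complexity assumption, and quartic forms on a sphere attain the upper bounds.

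**Key words:** copositivity, local search, max clique, random graphs, second-order optimality conditions, standard quadratic optimization

## 1. Introduction and Preliminaries

### 1.1. STANDARD QUADRATIC OPTIMIZATION PROBLEMS AND THEIR FORMULATIONS

For a symmetric $n\times n$ matrix $A$, the standard quadratic optimization problem (StQP) is

$$v(A)=\min\{\varphi_A(y)=y^\top Ay: y\in\Delta\},\qquad \Delta=\{y\in\mathbb R^n: e^\top y=1,\ y\ge0\}. \tag{1}$$

Here $e$ is the vector of ones. We write $J=ee^\top$, and we say that $y$ *solves* $A$ if it is a global minimizer of (1).

Bomze and Palagi [4] substitute $y_i=x_i^2$ and obtain a quartic problem on the sphere (BQP). They prove that the second-order points of the two problems correspond. Hence a second-order method for the BQP can stop at any inefficient local solution of (1). They regard such solutions as inherent to the maximum clique problem and leave the escape from them to future work. We ask whether a different formulation, with more variables, could provide this escape by itself.

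Let $\mathcal S$ be the space of symmetric $n\times n$ matrices, and let $\mathcal B$ be the box of those with entries in $[0,1]$. For $\mathcal D\in\{\mathcal B,\mathcal S\}$, a *formulation of size $m$ on $\mathcal D$* is a program

$$\min\{F_A(x): h(x)=0,\ g(x)\ge0,\ x\in\mathbb R^m\}, \tag{2}$$

given by finitely many $C^2$ functions, with three properties.

- **Affine:** $F_A(x)$ is affine in $A$, and $h,g$ do not depend on $A$.
- **Regular:** the gradients of the active constraints are linearly independent at each feasible point.
- **Exact:** for every $A\in\mathcal D$ the minimum in (2) is attained and equals $v(A)$.

We assume nothing about degree, symmetry, conditioning or computability. A *second-order point* of (2) is a KKT point at which the Hessian of the Lagrangian is positive semidefinite on the null space of the active gradients. This is the solution concept of [4].

Problem (1) and the BQP are formulations on $\mathcal S$. The exact penalty function of [4] gives a formulation on $\mathcal B$, namely

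$$1+\varphi_{A-J}(x_1^2,\dots,x_n^2)\,(3-2\|x\|^2)+\varepsilon^{-1}(\|x\|^2-1)^2 .$$

It is exact because $\varphi_{A-J}\le0$ on $\Delta$ and $\rho^2(3-2\rho)\le1$ for $\rho\ge0$.

### 1.2. RESULTS AND RELATED WORK

Our main result concerns the random graph $G(n,\frac12)$. Its clique number is $(2+o(1))\log_2n$ [1], and finding cliques of size $(1+\delta)\log_2n$ efficiently is an old problem of Karp [11]. Theorem 10 shows that, for fixed $0<\delta<1$, every formulation on $\mathcal S$ with at most $n^{c(\delta)\log n}$ variables has second-order points at almost all cliques of this size. Planting a clique of size about $n^{1-\delta}$ does not remove them. On the other hand, $n^{O(\log n)}$ variables do.

Over all graphs, the best ratio that second-order points of a formulation on $\mathcal S$ of size $m$ can guarantee is $\Theta(n/\log m)$, for $n^2\le m\le2^n$ (Corollary 11).

For formulations on $\mathcal B$, Theorem 5 compares reformulation with discrete exchange steps. It implies that a fixed accuracy $\varepsilon\in(0,1)$ costs $\Theta(n^{\lceil1/\varepsilon\rceil})$ variables (Theorem 6). Up to a constant factor, no formulation is smaller than the grid of Bomze and de Klerk [3].

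Levin, Kileel and Boumal [13] study the second-order points of general smooth parametrizations. Our starting point, Lemma 3, is close to their description of the costs for which a given point is second-order critical. Inefficient points have been exhibited for particular models, such as low-rank factorizations [17] and an energy function for planted cliques [9].

Bounds that hold for all models of a given size are known for linear and semidefinite programs [5, 7, 12], including recent exponential ones [18], and for disentanglers in quantum information [8, 10]. Lemma 3 produces a linear matrix inequality, so qualitative worst-case bounds for (2) can be derived from results of this type. We know of none that covers random graphs or gives the exact exponent. The device of hiding a small instance at random is borrowed from [7, 12].

## 2. Smooth Formulations of StQPs

### 2.1. OPTIMALITY CONDITIONS

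Let $y\in\Delta$ have support $S$. Every matrix solved by $y$ lies in the linear space

$$\mathcal A(y)=\{A\in\mathcal S:(Ay)_i=\varphi_A(y)\text{ for all } i\in S\},$$

whose definition involves only the $S\times S$ block. We call $y$ a *strict solution* of $A$ if it is the unique global minimizer and $(Ay)_i>\varphi_A(y)$ for all $i\notin S$.

**LEMMA 1.** *A strict solution $y$ of $A^\circ$ solves all $A\in\mathcal A(y)$ close enough to $A^\circ$.*

*Proof.* For $z\in\Delta$ put $d=z-y$ and $w=\sum_{i\notin S}z_i$. For $A\in\mathcal A(y)$,

$$\varphi_A(z)-\varphi_A(y)=2\sum_{i\notin S}\big((Ay)_i-\varphi_A(y)\big)z_i+d^\top Ad. \tag{3}$$

For $A=A^\circ$ the first term is at least $c_1w$ with $c_1>0$. By uniqueness, $A^\circ$ is positive definite on the tangent space of the face $S$. The distance of $d$ from this space is $O(w)$, so $d^\top A^\circ d\ge c_2\|d\|^2-O(w\|d\|)$ with $c_2>0$.

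Thus (3) is at least $c_3(w+\|d\|^2)$ near $y$. By compactness this holds on all of $\Delta$, for some $c_3>0$. Passing from $A^\circ$ to $A$ changes (3) by $O(\|A-A^\circ\|)(w+\|d\|^2)$. □

Our definition does not require any correspondence between the points of (1) and (2). Exactness forces one.

**LEMMA 2.** *In every formulation, each $y\in\Delta$ has a representative, that is, a feasible point $\xi(y)$ with $F_A(\xi(y))=\varphi_A(y)$ for all $A$.*

*Proof.* The matrix $A_0=\frac12J+\frac1{10}(I-ye^\top-ey^\top+\|y\|^2J)$ is interior to $\mathcal B$, and $\varphi_{A_0}(z)=\frac12+\frac1{10}\|z-y\|^2$ on $\Delta$. By Danskin's theorem, $v$ is differentiable at $A_0$ with gradient $yy^\top$.

Let $x$ minimize (2) for $A_0$. The affine function $A\mapsto F_A(x)$ majorizes $v$ near $A_0$ and agrees with it at $A_0$. Hence it equals $v(A_0)+y^\top(A-A_0)y=\varphi_A(y)$. □

From now on a representative is fixed, arbitrarily, for each $y$. Call the formulation *nondegenerate at $y$* if $\xi(y)$ satisfies strict complementarity and the second-order sufficient condition for at least one $A\in\mathcal D$ solved by $y$. We say that $y$ is a **trap** for $A$ if

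- $\xi(y)$ is a second-order point of (2) for $A$, and
- $\xi(y)$ is moreover a strict local minimizer in case the formulation is nondegenerate at $y$.

**LEMMA 3.** *For each $y\in\Delta$ there is an affine map $M$ from $\mathcal S$ to the symmetric matrices of some order at most $m$, with the following properties.*

*(a) If $y$ solves $A\in\mathcal D$, then $M(A)\succeq0$.*

*(b) Let $y$ be a strict solution of a matrix $A^\circ$ interior to $\mathcal D$. If $A\in\mathcal A(y)$ and $M(A)\succeq\kappa M(A^\circ)$ for some $\kappa>0$, then $y$ is a trap for $A$.*

*Proof.* By regularity, the least-squares multipliers at $\xi(y)$ are unique. They are affine in $A$, and so is the residual $\rho(A)$ of the stationarity equation. Let $M(A)$ be block diagonal, consisting of the multipliers of the active inequalities and of the Hessian of the Lagrangian restricted to the null space of the active gradients. Its order is at most $m$.

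The point $\xi(y)$ is a second-order point exactly when $\rho(A)=0$ and $M(A)\succeq0$. It is a strict local minimizer when $\rho(A)=0$ and $M(A)\succ0$.

If $y$ solves $A\in\mathcal D$, then $\xi(y)$ is a global minimizer of (2), so $\rho(A)=0$ and $M(A)\succeq0$. This proves (a).

In (b), Lemma 1 shows that $\rho$ vanishes on a relatively open subset of $\mathcal A(y)$, hence on all of it. So $\xi(y)$ is a second-order point for $A$. Now suppose that $M(A_1)\succ0$ for some $A_1\in\mathcal D$ solved by $y$. For small $\tau>0$, the matrix $A_2=A^\circ+\tau(A^\circ-A_1)$ lies in $\mathcal D$ and is solved by $y$. Then $(1+\tau)M(A^\circ)=M(A_2)+\tau M(A_1)\succ0$, and so $M(A)\succ0$. □

We shall use the following normalization twice. If $M_0\pm P\succeq0$, then $P$ vanishes on $\ker M_0$. For a family of such matrices $P$ we may therefore restrict to the range of $M_0$ and, after a congruence, assume $M_0=I$. If $M_0=0$, the inequalities to be proved are trivial.

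### 2.2. QUARTIC FORMULATIONS WITH MORE VARIABLES

All our upper bounds come from one construction.

**PROPOSITION 4.** *For every finite nonempty $\Gamma\subset\Delta$ there is a formulation on $\mathcal S$ of size $n+|\Gamma|$, given by a quartic form on the sphere, whose second-order points all have value at most $\min_{z\in\Gamma}\varphi_A(z)$.*

*Proof.* On the simplex in the variables $(u,w)\in\mathbb R^n\times\mathbb R^\Gamma$, consider the StQP with objective

$$\psi=u^\top Au+(2e^\top u+e^\top w)\,\Psi,\qquad \Psi=\sum_{z\in\Gamma}\varphi_A(z)w_z .$$

With $\mu=e^\top u$ we have $\psi\ge\mu^2v(A)+(1+\mu)(1-\mu)v(A)=v(A)$, and equality is attained with $w=0$. So the BQP of this problem is a formulation. By [4, Theorem 7], its second-order points give KKT points of $\psi$. These satisfy

$$\Psi+(1+\mu)\varphi_A(z)\ge2\psi\quad\text{for all }z\in\Gamma,$$

with equality where $w_z>0$. If $w=0$, this is the claim. Otherwise $w$ is supported on minimizers of $\varphi_A$ over $\Gamma$. Then $\Psi=(1-\mu)\min_\Gamma\varphi_A$, and so $\psi=\min_\Gamma\varphi_A$. □

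## 3. Formulations versus Exchange Steps: Relationship among Solutions

### 3.1. PERSISTENCE OF LOCAL SOLUTIONS

Fix a symmetric $k\times k$ matrix $B$ with entries in $(0,1)$, and a point $\bar y$ of its simplex with support $S$. Put $R=\{1,\dots,k\}\setminus S$. We call $\bar y$ *$t$-stable* if it is a strict solution of the principal submatrix on $S\cup U$ for every $U\subseteq R$ with $|U|\le t$. Thus bringing in at most $t$ new indices does not help, although $\bar y$ may be far from optimal.

We hide $B$ in a large instance as follows. Fix $\beta<1$ larger than all entries of $B$. Choose $k$ disjoint blocks of $N=\lfloor n/k\rfloor$ indices, and draw $i_a$ uniformly from block $a$, independently for $a=1,\dots,k$. Let $A$ have the entry $B_{ab}$ at $(i_a,i_b)$ and the entry $\beta$ elsewhere. Then $v(A)=v(B)$. Let $y$ be the copy of $\bar y$ on the indices $i_a$.

**THEOREM 5. (Locality).** *Let $\bar y$ be $t$-stable. There is a constant $C=C(B,\bar y,\beta,t)$ such that, in every formulation of size $m$ on $\mathcal B$, the point $y$ is a trap for $A$ with probability at least $1-Cm/N^{t+1}$.*

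*Proof.* Condition on the $i_a$ with $a\in S$. This fixes $y$ and the map $M$ of Lemma 3. For $U\subseteq R$, let $A_U$ be obtained by hiding only the submatrix of $B$ on $S\cup U$. Then $A_R=A$ and all $A_U$ lie in $\mathcal A(y)$. The matrix $A_\emptyset$ is deterministic and interior to $\mathcal B$, and $y$ is a strict solution of it.

*Step 1: normalization.* Put $\alpha=\min\{\beta-\varphi_B(\bar y),1-\beta\}>0$. For each unordered pair $\{i,j\}$ not contained in the support of $y$, with $i=j$ allowed, let $P_{ij}$ be the change in $M$ caused by raising that entry by $\alpha$.

If all these entries of $A_\emptyset$ are changed by at most $\alpha$, the matrix stays in $\mathcal B$ and is still solved by $y$. Hence

$$M(A_\emptyset)+\sum\sigma_{ij}P_{ij}\succeq0\quad\text{whenever all }|\sigma_{ij}|\le1 .$$

Normalize so that $M(A_\emptyset)=I$. Then $\|\sum\sigma_{ij}P_{ij}\|\le1$. Averaging the square over independent random signs gives

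$$\sum P_{ij}^2\preceq I. \tag{4}$$

Write $M(A_U)=I+H_U$. The matrix $H_U$ is the sum of the terms $\alpha^{-1}(B_{ab}-\beta)P_{i_ai_b}$ over the pairs $\{a,b\}\subseteq S\cup U$ not contained in $S$. In particular, $\|H_U\|\le\Lambda$ for a constant $\Lambda\ge1$.

*Step 2: few indices.* Apply Lemma 1 to the finitely many submatrices of $B$. It gives $\tau>0$, independent of $n$, such that $A_\emptyset+(1+\tau)(A_U-A_\emptyset)$ lies in $\mathcal B$ and is solved by $y$ whenever $|U|\le t$. Define $\kappa>0$ by $1-2\kappa=1/(1+\tau)$. Lemma 3(a) gives

$$H_U\succeq-(1-2\kappa)I\qquad\text{for }|U|\le t. \tag{5}$$

By Lemma 3(b), it suffices to show that $H_R\succeq-(1-\kappa)I$.

Choose a polynomial $q$ with $|q|\le4^{-k}$ on $[-1+2\kappa,\Lambda]$ and $q\ge2$ on $[-\Lambda,-1+\kappa]$. Expand $q(H_R)$ into products of the matrices $P_{i_ai_b}$. For $V\subseteq R$, let $W_V$ collect the terms in which exactly the elements $V$ of $R$ occur. Then $q(H_U)=\sum_{V\subseteq U}W_V$ for every $U$. By Möbius inversion,

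$$W_V=\sum_{U\subseteq V}(-1)^{|V\setminus U|}q(H_U).$$

So (5) yields $\|\sum_{|V|\le t}W_V\|\le1$. If $H_R$ has an eigenvalue below $-1+\kappa$, then $\|q(H_R)\|\ge2$, and therefore

$$\Big\|\sum_{|V|>t}W_V\Big\|_F\ge1. \tag{6}$$

*Step 3: many indices.* We claim that a product $W$ in which exactly the elements $V$ of $R$ occur satisfies

$$\mathbb E\|W\|_F^2\le mN^{-|V|}. \tag{7}$$

This holds for the empty product. Let $W=P_{i_ai_b}W'$, and let $V_0$ be the set of elements of $\{a,b\}\cap R$ that do not occur in $W'$. Average over the $i_c$ with $c\in V_0$, keeping the other indices fixed. Then $W'$ stays fixed, while $\{i_a,i_b\}$ runs through $N^{|V_0|}$ distinct pairs. By (4), the average of

$$\|W\|_F^2=\operatorname{tr}(W'^\top P_{i_ai_b}^2W')$$

is at most $N^{-|V_0|}\|W'\|_F^2$. Induction on the length proves (7).

The number of products in (6) and their coefficients do not depend on $n$ or on the formulation. By (7) and Markov's inequality, (6) has probability at most $Cm/N^{t+1}$. □

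### 3.2. THE PRICE OF ACCURACY

We say that a formulation on $\mathcal B$ has *accuracy $\varepsilon$* if $F_A(x)\le v(A)+\varepsilon$ for every $A\in\mathcal B$ and every second-order point $x$ for $A$.

**THEOREM 6.** *Fix $0<\varepsilon<1$ and put $t=\lceil1/\varepsilon\rceil$. As $n\to\infty$, the smallest size of a formulation on $\mathcal B$ with accuracy $\varepsilon$ is $\Theta(n^t)$.*

*Proof.* For the upper bound, apply Proposition 4 to the grid $\Gamma=\{z\in\Delta:tz\in\mathbb Z^n\}$, which has $O(n^t)$ points. Its error is at most $1/t$ [3]. Indeed, as in [15], the empirical distribution $z$ of $t$ independent samples from a solution $y^*$ satisfies

$$\mathbb E\varphi_A(z)=(1-1/t)v(A)+\tfrac1t\textstyle\sum_iy_i^*A_{ii}\le v(A)+1/t .$$

For the lower bound, note that $t\ge2$ and $\varepsilon<1/(t-1)$. For small $\gamma>0$ put $\theta=(1-2\gamma)/(t-1)$, and define

$$B_{11}=\theta,\qquad B_{1a}=B_{aa}=1-\gamma,\qquad B_{ab}=\gamma\qquad(a,b\ge2,\ a\ne b).$$

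A point supported on at most $t-1$ indices other than $1$ has value at least $\gamma+\theta$. Also $B_{1a}>\theta$. Hence the first vertex $\bar y$ of the simplex is $(t-1)$-stable, with value $\theta$.

On the other hand, $v(B)\le\gamma+1/(k-1)$. Choose $\gamma$ small and $k$ large so that $\theta-v(B)>\varepsilon$. In a formulation with accuracy $\varepsilon$, the hidden copy of $\bar y$ is never a trap. Theorem 5 then gives $m\ge N^t/C$. □

The same example shows that the exponent in Theorem 5 cannot be increased for any $t\ge1$.

## 4. The Maximum Clique Problem

For a graph $G$, let $\bar G$ denote the adjacency matrix of its complement. Fix $\nu\ge1$ and put $A_G=I+\nu\bar G$. The choice $\nu=1$ is the Motzkin–Straus program [14], and $\nu=2$ is equivalent to the regularization [2] used in [4]. We have $v(A_G)=1/\omega(G)$. The uniform vector $y_K$ on a clique $K$ has value $1/|K|$.

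We write $G\sim\mathcal G(p)$ for the following random graph on a given vertex set. Draw a graph $G_0$ with independent edges of probability $\frac12$. Independently, put each vertex into a set $T$ with probability $p$, and add all edges inside $T$. The case $p=0$ is the usual random graph.

### 4.1. A MATRIX INEQUALITY FOR RANDOM GRAPHS

We use the matrix Chernoff bounds of Tropp [16, Theorem 1.1] in the following form.

**THEOREM 7.** *Let $X$ be a sum of independent random symmetric matrices $X_l$ of order at most $m$, with $0\preceq X_l\preceq bI$.*

*(a) If $\mathbb EX\succeq\mu I$, then $\Pr\{\lambda_{\min}(X)\le\mu/2\}\le m\exp(-\mu/(8b))$.*

*(b) If $\mathbb EX\preceq\mu I$, then $\Pr\{\lambda_{\max}(X)\ge u\}\le m(3\mu/u)^{u/b}$ for all $u>0$.*

A matrix $Z$ is *copositive* if $\varphi_Z\ge0$ on the simplex. The matrix $I+\bar G-\frac2rJ$ fails to be copositive as soon as $\omega(G)>r/2$. The next theorem says that a small linear matrix inequality, valid for all copositive matrices, does not notice this.

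**THEOREM 8.** *There are absolute constants $c>0$ and $r_0\ge2$ with the following property. Let $L$ be a linear map that takes copositive matrices to positive semidefinite matrices of order at most $m$. For $r\ge r_0$, $0\le p\le1/100$ and $G\sim\mathcal G(p)$, the inequality $L(I+\bar G)\succeq\frac2rL(J)$ fails with probability at most*

$$m\big(\exp(-cr^2)+(100p)^{cr}\big). \tag{8}$$

*Proof.* Since $L(J)\pm L(Z)\succeq0$ whenever all $|Z_{ij}|\le1$, we may assume that $L(J)=I$. With $e_i$ the unit vectors, put

$$P_{ij}=\tfrac12L(e_ie_j^\top+e_je_i^\top),\qquad D_i=P_{ii},\qquad D=\sum_iD_i,\qquad Q_i=\sum_jP_{ij}.$$

Then $P_{ij}\succeq0$ and $\sum_iQ_i=I$. The forms $(y_i-y_j)^2$ and $(y_i-h\,e^\top y)^2$ are nonnegative, so

$$2P_{ij}\preceq D_i+D_j,\qquad 2hQ_i\preceq D_i+h^2I. \tag{9}$$

Set $\eta=512/r$ and $h=1000\eta$, and take $r_0$ so large that $\eta\le1/100$.

*Step 1: reduction to $D\preceq\eta I$.* Let $\mathcal H$ be the span of the eigenvectors of $D$ with eigenvalue at most $\eta$. Put $X=L(\bar G)$, so that $0\preceq X\preceq I$. It suffices to prove

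$$x^\top Xx\ge\tfrac1{16}\|x\|^2\quad\text{for all }x\in\mathcal H. \tag{10}$$

To see this, write a unit vector as $x=x_1+x_2$ with $x_1\in\mathcal H$ and $x_2\perp\mathcal H$. If $\|x_2\|\ge\frac1{16}$, then $x^\top Dx\ge\eta/256=2/r$. Otherwise (10) gives $\|X^{1/2}x\|\ge\frac14\|x_1\|-\|x_2\|\ge\frac18$. In both cases $x^\top(D+X)x\ge2/r$.

The space $\mathcal H$ does not depend on $G$, and compression to $\mathcal H$ preserves all the relations above. So we assume $D\preceq\eta I$ and prove $X\succeq\frac1{16}I$.

The summands of $X$ may be too large for Theorem 7. In the next two steps we replace them by small ones, with an error bound that holds for all graphs. Throughout, $x$ is a unit vector.

*Step 2: truncation of the vertices.* Put $H_i=D_i(D_i+h^2I)^{-1}$ and $Q_i'=(I-H_i)Q_i(I-H_i)$. For $d\ge0$, the number $\zeta=d/(d+h^2)$ satisfies

$$\zeta^2\le \frac d{4h^2},\qquad \zeta^2(d+h^2)\le d,\qquad(1-\zeta)^2(d+h^2)\le h^2 .$$

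Together with (9) and $D\preceq\eta I$, these give

$$\sum_i\|H_ix\|^2\le\frac\eta{4h^2},\qquad\sum_i\|Q_i^{1/2}H_ix\|^2\le\frac\eta{2h},\qquad Q_i'\preceq\frac h2I. \tag{11}$$

*Step 3: truncation of the edges.* For $i\ne j$ put

$$R_{ij}=(D_i+D_j+h^2I)^{-1},\qquad P_{ij}'=h^4R_{ij}P_{ij}R_{ij}.$$

By (9) we have $P_{ij}\preceq\frac12R_{ij}^{-1}$, and so $P_{ij}'\preceq\frac12h^2I$.

From $R_{ij}^{-1}H_i=D_i+D_jH_i$ we get $R_{ij}D_i=H_i-R_{ij}D_jH_i$. Adding the same identity with $i$ and $j$ exchanged gives

$$I-h^2R_{ij}=H_i+H_j-R_{ij}D_jH_i-R_{ij}D_iH_j. \tag{12}$$

We estimate the terms of (12), summing over ordered pairs. By (11),

$$\sum_{i\ne j}\|P_{ij}^{1/2}H_ix\|^2\le\sum_i\|Q_i^{1/2}H_ix\|^2\le\frac\eta{2h}.$$

Next, $P_{ij}\preceq\frac12R_{ij}^{-1}$ and $D_j\preceq R_{ij}^{-1}$ imply $\|P_{ij}^{1/2}R_{ij}D_j^{1/2}\|^2\le\frac12$. Hence

$$\sum_{i\ne j}\|P_{ij}^{1/2}R_{ij}D_jH_ix\|^2\le\frac12\sum_i(H_ix)^\top D(H_ix)\le\frac{\eta^2}{8h^2}.$$

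The other two terms are symmetric. Minkowski's inequality and $h=1000\eta$ now yield

$$\Big(\sum_{i\ne j}\|P_{ij}^{1/2}(I-h^2R_{ij})x\|^2\Big)^{1/2}\le2\sqrt{\frac\eta{2h}}+\frac{2\eta}{\sqrt8\,h}<0.05 .$$

Consequently, for every set $E$ of ordered pairs $i\ne j$,

$$\Big(\sum_Ex^\top P_{ij}x\Big)^{1/2}\quad\text{and}\quad\Big(\sum_Ex^\top P'_{ij}x\Big)^{1/2}\quad\text{differ by less than }0.05. \tag{13}$$

By the second inequality in (11), the same is true of $Q_i$ and $Q_i'$, summed over any set of vertices.

*Step 4: concentration.* We have $\sum_{i\ne j}P_{ij}=I-D\succeq0.99I$. So (13) gives $\sum_{i\ne j}P'_{ij}\succeq0.88I$.

Let $X'$ be the sum of $2P_{ij}'$ over the unordered non-edges of $G_0$. Its summands are independent and at most $h^2I$, and $\mathbb EX'\succeq0.44I$. By Theorem 7(a), $X'\succeq0.22I$ except with probability at most $m\exp(-0.055/h^2)$. In that case (13) gives

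$$L(\bar G_0)\succeq(\sqrt{0.22}-0.05)^2I\succeq0.16I .$$

Similarly, $\sum_iQ_i'\preceq1.05^2I\preceq2I$. Apply Theorem 7(b) with $\mu=2p$, $b=h/2$ and $u=\frac1{16}$. It shows that $\sum_{i\in T}Q_i'\preceq\frac1{16}I$ except with probability at most $m(96p)^{1/(8h)}$. In that case

$$\sum_{i\in T}Q_i\preceq(0.25+0.05)^2I=0.09I .$$

Planting removes only non-edges inside $T$. If both estimates hold, then

$$X\succeq L(\bar G_0)-\sum_{i\in T}Q_i\succeq0.07I\succeq\tfrac1{16}I .$$

Since $1/h$ is a constant multiple of $r$, the bound (8) follows. □

### 4.2. INEFFICIENT CLIQUES

**PROPOSITION 9.** *Consider a formulation of size $m$ on $\mathcal S$. Split the vertices into a clique $K$ of size $s$ and a set $W$. Fix the edges between $K$ and $W$ so that each vertex of $W$ has at least $r$ non-neighbours in $K$, where $r$ is an integer with $r_0\le r\le s$. Draw the graph on $W$ from $\mathcal G(p)$ with $p\le1/100$, and let $G$ be the whole graph. Then $y_K$ is a trap for $A_G$, except with probability at most (8).*

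*Proof.* Let $A^\circ$ be $A_G$ with its $W\times W$ block replaced by $\frac2rJ$. This matrix is deterministic. We first show that $y_K$ is a strict solution of it.

Let $z\in\Delta$ have mass $w$ on $W$, and let $\mu$ be the sum of its $r$ smallest entries on $K$. By the Cauchy–Schwarz inequality,

$$\varphi_{A^\circ}(z)\ge\|z_K\|^2+2w\mu+\frac{2w^2}r\ge\frac{(\mu+w)^2}r+\frac{(1-\mu-w)^2}{s-r}+\frac{w^2}r\ge\frac1s+\frac{w^2}r .$$

If $s=r$, then $\mu+w=1$ and the term with denominator $s-r$ is absent. So a minimizer has $w=0$, and it then equals $y_K$. Moreover $(A^\circ y_K)_j\ge r/s>1/s$ for $j\in W$.

Let $M$ be the map of Lemma 3 for $y_K$. Let $L$ be its linear part, restricted to matrices supported on $W\times W$. If such a matrix $Z$ is copositive, then $y_K$ solves $A^\circ+\tau Z$ for all $\tau\ge0$. Thus $M(A^\circ)+\tau L(Z)\succeq0$ for all $\tau\ge0$, which forces $L(Z)\succeq0$.

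Theorem 8 therefore applies to $L$. Outside its exceptional event,

$$M(A_G)=M(A^\circ)+L\big(I+\nu\bar G_W-\tfrac2rJ\big)\succeq M(A^\circ).$$

Since $A_G\in\mathcal A(y_K)$, Lemma 3(b) finishes the proof. □

We can now prove the main result. The formulation and its representatives are fixed before the graph is drawn.

**THEOREM 10. (Random graphs).** *Let $0<\delta<1$ and $s=\lceil(1+\delta)\log_2n\rceil$. Let $G\sim\mathcal G(p)$ have $n$ vertices, where $0\le p\le n^{-\delta}$. There is $c(\delta)>0$ such that the following hold as $n\to\infty$.*

*(a) Take any formulations on $\mathcal S$ of size $m\le n^{c(\delta)\log n}$. With probability tending to one, $G_0$ has $n^{\Theta(\log n)}$ cliques $K$ of size $s$, and $y_K$ is a trap for $A_G$ for all but a vanishing fraction of them.*

*(b) There are quartic formulations on $\mathcal S$ of size $n^{O(\log n)}$ in which, with probability tending to one, no second-order point represents a clique of size $s$. For $p=0$, with probability tending to one, all their second-order points are global minimizers.*

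*Proof.* (a) The number $Y$ of $s$-cliques of $G_0$ has mean $\binom ns2^{-\binom s2}=n^{\Theta(\log n)}$. The usual second-moment estimate [1] gives

$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\sum_{j=2}^s\Big(\frac{s^2}n2^{(j-1)/2}\Big)^j\le\sum_{j\ge2}\big(s^2n^{-(1-\delta)/2}\big)^j\to0 .$$

So $Y/\mathbb EY\to1$ in probability.

Choose $\alpha\in(0,\frac12)$ with $(1+\delta)(1-H(\alpha))>1$, where $H$ is the binary entropy, and put $r=\lceil\alpha s\rceil$. Fix a set $K$ of $s$ vertices and condition on its being a clique of $G_0$. Two events are unlikely:

- $K$ meets $T$. This has probability at most $sp=o(1)$.
- Some outside vertex has fewer than $r$ non-neighbours in $K$ in the graph $G_0$. This has probability at most $n2^{-(1-H(\alpha))s}=o(1)$.

Condition further on $K\cap T=\emptyset$ and on any choice of the edges leaving $K$ that avoids the second event. The graph on the remaining vertices still has the law $\mathcal G(p)$, so Proposition 9 applies for large $n$. Since $r\ge\alpha\log_2n$ and $p\le n^{-\delta}$, both terms inside the bracket of (8) are $\exp(-\Omega(\log^2n))$. Thus (8) is $o(1)$ if $c(\delta)$ is small enough.

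These estimates are uniform in $K$. Hence the expected number of $s$-cliques of $G_0$ that are not traps is $o(\mathbb EY)$. Markov's inequality proves (a).

(b) Apply Proposition 4 to the uniform vectors on all nonempty sets of at most $2\log_2n$ vertices. With probability tending to one, $s<\omega(G_0)\le2\log_2n$ [1]. All second-order points then have value at most $1/\omega(G_0)<1/s$. For $p=0$ this bound equals $v(A_G)$. □

For the worst case, define the *ratio* of a formulation as the supremum of $F_{A_G}(x)/v(A_G)$ over all graphs $G$ on $n$ vertices and all second-order points $x$. At the representative of a clique $K$, this quotient is $\omega(G)/|K|$.

**COROLLARY 11.** *For $n^2\le m\le2^n$, the best ratio of a formulation on $\mathcal S$ of size at most $m$ is $\Theta(n/\log m)$.*

*Proof.* Let $n$ be large. Take $p=1/200$ and $r=s=\lceil c_1\log m\rceil$, with $c_1$ so large that $r\ge r_0$ and (8) is at most $\frac12$. If $s>n/2$, the lower bound is trivial because every ratio is at least $1$.

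Otherwise apply Proposition 9 with no edges between $K$ and $W$. With positive probability, $y_K$ is a trap and $|T|\ge n/1000$. So the ratio is at least $n/(1000s)$.

Conversely, put $b=\lfloor\log_2(m/n)\rfloor-1=\Theta(\log m)$. Split the vertices into $\lceil n/b\rceil$ parts of size at most $b$. Apply Proposition 4 to the uniform vectors on the nonempty subsets of each part. The size is at most $n+n2^b\le m$. Some part contains at least $\omega(G)/\lceil n/b\rceil$ vertices of a maximum clique, so the ratio is at most $\lceil n/b\rceil$. □

### 4.3. SCOPE OF THE RESULTS

The lower bounds concern exact formulations of the general StQP, which is the setting of [4]. They do not cover relaxations, objectives that are nonlinear in the data, formulations that are exact only for unweighted graphs, or constraints that depend on the graph as in [6].

They show that the inefficient second-order points exist, and that these are strict local minimizers wherever the formulation is nondegenerate. They do not estimate how often a method started at random reaches such a point.
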